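# LINEAR RANK TESTS FOR SPARSITY ORDER ESTIMATION WITH GENERIC REDUNDANT DICTIONARIES

Claude

*Autonomous unpublished manuscript*

**Abstract —** If a signal is sparse in a basis, its sparsity order can be read from the rank of a matrix formed from one suitably designed snapshot. We study how much of this survives when the basis is replaced by a generic complex dictionary with $N$ atoms in dimension $N-R$. Without noise, exact rank tests exist up to order $\lfloor N/(R+1)\rfloor$. Our main result is a converse that matches this up to a factor $N^{o(1)}$. For almost every dictionary and every linear map from signals to matrices of any size, no signal has a rank above $(N/R)\exp(O((\ln\ln N)^3))$ times the largest rank of an atom. In particular, for a generic $M\times N$ sensing matrix with $N\ge 2M$, the rank of a linear function of the observations can be proportional to the sparsity only up to order $M^{o(1)}$. The proof specializes the dictionary to one built from Trevisan's randomness extractor. We also show that, for generic dictionaries, exact tests reach order $\Omega(N)$ if and only if $R=O(\ln N)$, and that their largest order is asymptotic to $2N/R$ when $\sqrt N\ll R\ll N$.

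## 1. INTRODUCTION

In Compressed Sensing, the number of active atoms decides how many measurements are needed, so it is useful to find this number before reconstructing the signal. Römer et al. [1] showed that one snapshot suffices. With a Khatri-Rao structured measurement matrix, the $M$ observations can be rearranged into a matrix whose rank is the sparsity order. Disjoint blocks reach an order of about $\sqrt M$ and overlapping blocks about $M/2$. Semper et al. [2] refined these theorems and the matrix design.

Both papers assume that the signal is sparse in a basis, which the measurement matrix can invert. A redundant dictionary cannot be inverted, and every linear relation among its atoms is inherited by their observations. This raises the question of how much redundancy the method tolerates. The same question underlies the remark in [1] that unstructured sensing matrices do not support the method. That remark is justified there for block rearrangements, but a more elaborate linear map into much larger matrices might still succeed.

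The closest earlier work comes from two other fields. In coding theory, rank tests are closely related to error-correcting pairs [3]. An MDS code of distance $2t+1$ has a $t$-error-correcting pair only if it is a generalized Reed-Solomon code [4], but this concerns only the extreme value of $t$. In complexity theory, barriers for linear rank methods are known for tensors and other varieties [5, 6]. They exploit continuous families of atoms and give no bound for a finite dictionary. We are not aware of earlier estimates of the attainable order for generic dictionaries.

In this paper we consider generic dictionaries with $N$ atoms and redundancy $R$. Let $K^*$ be the largest order of an exact linear rank test. Let $\Gamma^*$ be the supremum, over linear maps to matrices, of the largest rank of a signal divided by the largest rank of an atom. We prove that, for $N\ge16$ and an absolute constant $C$,

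$$\left\lfloor \frac N{R+1}\right\rfloor\le K^*\le\Gamma^*\le\frac NR\exp\!\big(C(\ln\ln N)^3\big).\tag{1}$$

Section 2 gives the designs and determines $K^*$ asymptotically for large redundancy. Section 3 derives a coherence bound, which determines $N/2-K^*$ up to absolute constants for $R\ge2$ but decays only like $1/\sqrt R$. Section 4 passes this square-root limit and proves the upper bound in (1). Section 5 discusses consequences and limitations, Section 6 gives numerical values, and Section 7 concludes.

## 2. PROPOSED DESIGN

We observe $y=\Phi As\in\mathbb C^M$. Here $s\in\mathbb C^N$ is sparse, $A\in\mathbb C^{n\times N}$ has rank $n$ and atoms $a_1,\dots,a_N$, and $R=N-n\ge1$. We make the following assumptions:

- (A1) The matrix $\Phi$ and a linear map from $y$ to a matrix may be chosen with knowledge of $A$. Their sizes are unrestricted.
- (A2) The dictionary is generic, i.e., statements hold outside a set of Lebesgue measure zero.
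- (A3) There is no noise.

By (A1), a design is simply a linear map $L$ from $\mathbb C^n$ to a space of complex matrices. It is an *exact test of order $K$* if $\operatorname{rank}L(As)=\|s\|_0$ whenever $\|s\|_0\le K$. Let $K(A)$ be the largest such order, and define the *gain*

$$\Gamma(A)=\sup_{L\ne0}\ \frac{\max_x\operatorname{rank}L(x)}{\max_j\operatorname{rank}L(a_j)}.$$

Then $K(A)\le\Gamma(A)\le N$. The gain also limits approximate tests. If $c\|s\|_0\le\operatorname{rank}L(As)\le\lambda c\|s\|_0$ for some $c>0$ and all $\|s\|_0\le K$, then $K\le\lambda\Gamma(A)$.

Let the rows of $G\in\mathbb C^{R\times N}$ span $\ker A$, and denote its columns by $c_1,\dots,c_N$. Almost every $A$ corresponds to almost every $G$, since Gaussian choices of either give the invariant distribution of the kernel. Put $D(s)=\operatorname{diag}(s)\otimes I_m$. We consider $U,V\in\mathbb C^{Nm\times k}$, with blocks $U_j,V_j\in\mathbb C^{m\times k}$, such that

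$$U^HD(g)V=0\quad\text{for every row }g\text{ of }G.\tag{2}$$

Let $\mathcal Z_{k,m}$ be the set of $G$ for which (2) has a solution with $\det(U^HD(s)V)\ne0$ for some $s$. Then

$$\Gamma(A)=\sup\{k/m:\ G\in\mathcal Z_{k,m}\}.$$

Indeed, (2) makes $L(As)=U^HD(s)V$ well defined, with atoms of rank at most $m$. Conversely, given $L$, keep a square submatrix that attains the maximal rank and factor the images of the atoms as $U_j^HV_j$.

Similarly, $K(A)\ge K$ if and only if (2) has a solution with $m=1$ and $k=K$ in which all $K\times K$ minors of $U$ and $V$ are non-zero. We call this a *full-spark* solution. To see this, note that $L$ is exact of order $K\ge1$ precisely if $L(a_j)=u_jv_j^T$, where any $K$ of the $u_j$ and any $K$ of the $v_j$ are independent, as in [1, Theorem 1]. Generic projections to $\mathbb C^K$ preserve this property.

All these conditions are polynomial equations and inequations in $(G,\overline U,V,s)$. By Chevalley's theorem, each resulting set of matrices $G$ is constructible, so either it or its complement has measure zero. There are countably many such sets. Hence $K(A)$ and $\Gamma(A)$ are almost everywhere equal to constants $K^*$ and $\Gamma^*$ that depend only on $N$ and $R$.

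Our first design uses monomials in the columns of $G$. Its degree-one case appears in work of Eisenbud and Popescu on Gale duality [7]. For a finite set $\mathcal E\subset\mathbb N_0^R$, let $\mathcal E^+=\{\alpha+e_i:\alpha\in\mathcal E,\ 1\le i\le R\}$.

**Theorem 1.** If $|\mathcal E|+|\mathcal E^+|\le N$, then $K^*\ge|\mathcal E|$.

*Proof:* Put $K=|\mathcal E|$. Let $V$ and $V^+$ have the entries $c_j^\alpha=\prod_iG_{ij}^{\alpha_i}$, with rows indexed by $j$ and columns by $\mathcal E$ and $\mathcal E^+$, respectively. Their maximal minors are non-zero polynomials in $G$, so none vanishes for generic $G$. For every row $g$ of $G$, the columns of $D(g)V$ are columns of $V^+$.

Since $N-K\ge|\mathcal E^+|$, the range of $V^+$ contains no non-zero vector supported on at most $K$ coordinates. Its orthogonal complement therefore projects onto any $K$ coordinates. Taking $K$ generic vectors of this complement as the columns of $U$ gives a full-spark solution. □

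Let $\mathcal E_t$ consist of all exponents of total degree $t$. Then $\mathcal E_t^+=\mathcal E_{t+1}$ and $|\mathcal E_{t+1}|=|\mathcal E_t|(t+R)/(t+1)$. A union of disjoint translates of $\mathcal E_t$ yields

$$K^*\ge|\mathcal E_t|\left\lfloor\frac N{|\mathcal E_t|+|\mathcal E_{t+1}|}\right\rfloor.\tag{3}$$

The case $t=0$ is the lower bound in (1). For large redundancy, the next theorem gives nearly identical sufficient and necessary conditions.

**Theorem 2.** Let $1\le K\le N$.

(a) If $R\le(2K-1)(\lfloor N/K^2\rfloor-1)$, then $K^*\ge K$.

(b) If $K^*\ge K$, then $R\le(2K-1)(N/K^2+1)$.

*Proof:* For $m=1$, condition (2) reads $F:=\sum_jc_j\otimes u_j\otimes v_j=0$ with $u_j,v_j\in\mathbb C^K$.

(a) Distribute the indices over the cells of a $K\times K$ array, with at least $\lfloor N/K^2\rfloor$ in each cell. For $j$ in cell $(p,q)$, set $u_j=e_p$ and $v_j=e_q$. Choose the $c_j$ generically subject to a zero sum in every cell. Then $F=0$. By the hypothesis, the $c_j$ in the union of any row and any column of the array span $\mathbb C^R$.

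At this point, the derivative of $F$ with respect to $(u,v)$ is surjective, because its range contains $c_j\otimes e_p\otimes e_q$ for every $j$ in row $p$ or column $q$. The derivative with respect to $G$ is surjective because every cell is occupied. So the zero set of $F$ is locally a manifold whose projections to $G$ and to $(u,v)$ are both open maps. Full-spark pairs are open and dense, and hence occur on a non-empty open part of this manifold. Its projection is an open set of matrices $G$, which has positive measure.

(b) Take a full-spark solution and put $X_j=u_jv_j^T$. Let $\mathcal V$ be the span of the $X_j$ and $r=\dim\mathcal V$, so that $K\le r\le K^2$. For a rank-one $X\in\mathcal V$, let $T_X$ be the tangent space at $X$ of the manifold of rank-one matrices, and put $e(X)=\dim(T_X\cap\mathcal V)$. We claim that every set $S$ of $K$ indices satisfies

$$\sum_{j\in S}(e(X_j)-1)\le2(r-K).\tag{4}$$

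Use $(u_j)_{j\in S}$ and $(v_j)_{j\in S}$ as bases. Then $\mathcal V$ contains all diagonal matrices, and $T_{X_j}$ consists of the matrices supported on row $j$ and column $j$. Let $\mathcal V_0\subset\mathcal V$ be the subspace with zero diagonal, and order the off-diagonal positions. The non-zero elements of $\mathcal V_0$ have exactly $r-K$ distinct leading positions. Those of $T_{X_j}\cap\mathcal V_0$ have $e(X_j)-1$ of them, all in row $j$ or column $j$. Each position is counted for at most two indices $j$, which proves (4).

Consequently, fewer than $K$ indices have $e(X_j)>2r/K-1$. Their matrices are independent, so they extend to a basis of $\mathcal V$ chosen among the $X_j$. There are finitely many choices for the indices of this basis, and its $r$ matrices depend on $r(2K-1)$ parameters. Once they are fixed, every other $X_j$ lies in

$$\{X\in\mathcal V:\ \operatorname{rank}X=1,\ e(X)\le2r/K-1\}.$$

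This constructible set has dimension at most $2r/K-1$, since its tangent space at a smooth point lies in $T_X\cap\mathcal V$.

For a given tuple $(X_j)$, the matrices $G$ with $F=0$ form a subspace of codimension $Rr$. These subspaces can cover almost all $G$ only if, for some $r$,

$$Rr\le r(2K-1)+(N-r)(2r/K-1).$$

Dividing by $r$ and using $r\le K^2$ proves (b). □

A test of order $K$ is also a test of every smaller order. Theorem 2 therefore gives

$$K^*=(2+o(1))\,N/R\qquad\text{if }R/\sqrt N\to\infty\text{ and }R/N\to0.\tag{5}$$

If instead $n/N\to\theta\in(0,1)$ and $1/(1-\sqrt\theta)$ is not an integer, then $K^*=\lfloor1/(1-\sqrt\theta)\rfloor$ for large $N$.

## 3. COHERENCE ANALYSIS

The parameter count in Theorem 2 is limited to rank-one atoms and loses its force for small $R$. To treat arbitrary linear maps, we normalize the solutions of (2) so that they lie in a compact set. This is the standard scaling argument of Kempf and Ness [8], and scaling has been used for rank bounds on block matrices in [9]. We write $X_{jl}$ for the $m\times m$ blocks of a matrix $X$.

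**Lemma 1.** Suppose that $\mathcal Z_{k,m}$ has positive measure. Then for *every* $G\in\mathbb C^{R\times N}$, of any rank, there are orthogonal projectors $P,Q$ of rank $k$ on $\mathbb C^{Nm}$ such that

$$P_{jj}=Q_{jj}\ \text{ for all }j,\qquad PD(g)Q=0\ \text{ for all rows }g\text{ of }G.\tag{6}$$

*Proof:* First let $G\in\mathcal Z_{k,m}$ and fix a corresponding $s$. Minimize $\|U\|_F^2+\|V\|_F^2$ subject to (2) and $\det(U^HD(s)V)=1$. The constraint set is closed and non-empty, so a minimizer exists.

For a traceless Hermitian $H$ and real $\theta$, replacing $U$ by $Ue^{\theta H}$ preserves the constraints. Differentiating at $\theta=0$ shows that $U^HU=\alpha I_k$. Likewise, $V^HV=\alpha'I_k$.

For any Hermitian $H$, replacing $(U_j,V_j)$ by $(e^{\theta H}U_j,e^{-\theta H}V_j)$ also preserves the constraints. This gives $U_jU_j^H=V_jV_j^H$, and summing traces gives $\alpha=\alpha'>0$. Thus $P=UU^H/\alpha$ and $Q=VV^H/\alpha$ satisfy (6).

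The set $\mathcal Z_{k,m}$ has full measure and is therefore dense. Projectors of rank $k$ form a compact set and (6) is a closed condition, so the statement extends to all $G$. □

Lemma 1 allows us to bound the gain of almost every dictionary by examining a single matrix $G$ of our choice. The first choice is a matrix of low coherence.

**Theorem 3.** Let $R\ge2$ and $\eta=N^{-1/(R-1)}$. Then

$$\tfrac14N\eta\le N-2\Gamma^*\le N-2K^*\le12N\eta,\qquad\Gamma^*\le N\sqrt{\frac{\ln N}{R-1}}.\tag{7}$$

*Proof:* Put $d=R-1$ and $\mu=\sqrt{1-\eta}$. A uniformly random unit vector in $\mathbb C^R$ has an inner product of modulus above $\mu$ with a fixed unit vector with probability $(1-\mu^2)^d=1/N$. A greedy choice therefore gives a matrix $G$ with $N$ unit columns and coherence at most $\mu$.

Let $\mathcal Z_{k,m}$ have positive measure and take $P,Q$ from Lemma 1. Summing over the rows $g$ of $G$,

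$$0=\sum_g\|PD(g)Q\|_F^2=\sum_{j,l}(G^HG)_{jl}\operatorname{tr}(P_{jl}Q_{lj}).$$

The terms with $j=l$ add up to $\delta=\sum_j\|P_{jj}\|_F^2\ge k^2/(Nm)$. By the Cauchy-Schwarz inequality, the other terms have total modulus at most $\mu(k-\delta)$. Hence $\delta\le\mu(k-\delta)$, and so $\Gamma^*\le N\mu/(1+\mu)$. Both bounds on $\Gamma^*$ follow, because $(1-\mu)/(1+\mu)\ge\eta/4$ and $\mu^2\le(\ln N)/d$.

For the bound on $K^*$, let $t$ be minimal with $|\mathcal E_t|=\binom{t+d}d\ge N/2$. If $t<d$, then $N\le4^d$, so $\eta\ge1/4$ and there is nothing to prove. If $t\ge d$, minimality gives $|\mathcal E_t|<N$. Moreover, $N/2\le(2et/d)^d$ gives $d/t\le4e\eta$. Thus

$$b:=|\mathcal E_t^+|-|\mathcal E_t|=\frac d{t+1}|\mathcal E_t|\le4eN\eta.$$

Deleting from a set $\mathcal E$ an element $\alpha$ with maximal first coordinate removes $\alpha+e_1$ from $\mathcal E^+$. It therefore does not increase $|\mathcal E^+|-|\mathcal E|$. Shrinking $\mathcal E_t$ in this way and applying Theorem 1 gives $K^*\ge\lfloor(N-b)/2\rfloor$. Since $N\eta\ge1$, we obtain $N-2K^*\le b+1\le12N\eta$. □

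**Corollary 1.** As $N\to\infty$, each of $K^*$ and $\Gamma^*$ is $\Omega(N)$ if and only if $R=O(\ln N)$.

*Proof:* Necessity follows from (7). If $R\le C_0\ln N$, choose $t+1=\lfloor\varepsilon\ln N\rfloor$ with a small $\varepsilon=\varepsilon(C_0)>0$. For large $N$,

$$|\mathcal E_t|\le|\mathcal E_{t+1}|\le\big(e(1+2C_0/\varepsilon)\big)^{\varepsilon\ln N}\le\sqrt N.$$

Then (3) gives $K^*\ge\frac N2\cdot\frac{t+1}{R+2t+1}=\Omega(N)$. □

## 4. BEYOND THE COHERENCE BOUND

For $N\ge2R$, the Welch bound keeps the coherence of $G$ above a constant times $1/\sqrt R$. The argument of Section 3 therefore cannot reach $N/R$. A different choice of $G$ nearly does.

**Theorem 4.** There is an absolute constant $C$ such that, for all $N\ge16$ and $1\le R<N$,

$$\Gamma^*\le\frac NR\exp\!\big(C(\ln\ln N)^3\big).$$

We choose $G$ so that its row space contains the indicator vectors of all cells of several partitions of the atoms. By (6), $P$ and $Q$ then remain orthogonal after all blocks joining different cells are deleted. For one of the partitions, however, this deletion brings both close to their common block diagonal.

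The partitions come from Trevisan's extractor [10] in the form of [11]. Extractors were used to beat eigenvalue bounds for graphs by Wigderson and Zuckerman [12]. What we need is a matrix version, namely security against quantum side information [13]. Lemma 2 and the hybrid argument below adapt the arguments of König and Terhal [14] and of [13]. The new step is their connection to rank tests through Lemma 1.

Let $\nu=\lceil\log_2N\rceil$. Identify the atoms with a subset of $\mathbb F_2^\nu$ and pad all matrices with zero blocks. For $T\subset\mathbb F_2^\nu$, let $X[T]$ retain the blocks $X_{jl}$ with $j+l\in T$ and set the others to zero. Put $D_z=\operatorname{diag}((-1)^{z\cdot j})_j\otimes I_m$. For a subspace $W$,

$$X[v+W]=\frac1{|W^\perp|}\sum_{z\in W^\perp}(-1)^{z\cdot v}D_zXD_z.\tag{8}$$

This operation does not increase the trace norm $\|\cdot\|_1$. Applying it to $X[v+W']$ shows that

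$$\|X[v+W]\|_1\le\|X[v+W']\|_1\quad\text{for subspaces }W\subset W'.\tag{9}$$

**Lemma 2.** Let $\varrho=P/k$ for an orthogonal projector $P$ of rank $k$, and let $W$ be a fixed subspace. Let $v\in\mathbb F_2^\nu$ be random with $\mathbb E(-1)^{z\cdot v}\le\beta$ for all $z\ne0$, where $\beta\ge0$. Then

$$\mathbb E\,\|\varrho[v+W]\|_1^2\le\beta+m|W|/k.$$

*Proof:* Put $\sigma=\varrho[W]$. By (8), $\sigma$ is positive semidefinite with trace one, its range contains that of $\varrho$, and it commutes with $D_z$ for $z\in W^\perp$. Negative powers of $\sigma$ are taken on its range. With $\tau=\sigma^{-1/4}\varrho\,\sigma^{-1/4}$, we have

$$\varrho[v+W]=\sigma^{1/4}\,\tau[v+W]\,\sigma^{1/4}.$$

Hölder's inequality for Schatten norms with exponents $4,2,4$, followed by (8), gives

$$\|\varrho[v+W]\|_1^2\le\|\tau[v+W]\|_F^2=\sum_{z\in W^\perp}(-1)^{z\cdot v}p_z,\qquad p_z=\frac{\operatorname{tr}(\tau D_z\tau D_z)}{|W^\perp|}.$$

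The $p_z$ are non-negative because $\tau$ is positive semidefinite. Setting $v=0$ shows that their sum is $\|\sigma^{1/2}\|_F^2=1$. The expectation is therefore at most $\beta+p_0$. Finally, $\varrho\preceq I/k$ implies

$$\operatorname{tr}\tau^2=\operatorname{tr}(\varrho\,\sigma^{-1/2}\varrho\,\sigma^{-1/2})\le\frac{\operatorname{tr}(\sigma^{-1}\varrho)}k=\frac{\operatorname{tr}(\sigma^{-1}\sigma)}k\le\frac{2^\nu m}k.$$

Since $|W^\perp|=2^\nu/|W|$, we obtain $p_0\le m|W|/k$. □

We use the following result on weak designs [11, Lemma 17]; see also [15]. There is an absolute constant $C_1$ such that, for all positive integers $w,h$ and every integer $\ell\ge C_1w^2\log_2(2h)$, there are sets $S_1,\dots,S_h\subset\{1,\dots,\ell\}$ of size $w$ with

$$\sum_{j<i}2^{|S_i\cap S_j|}\le h\quad\text{for all }i.\tag{10}$$

*Proof of Theorem 4:* Set

$$\beta=\frac1{8\nu^2},\quad w=\lceil\log_2(2\nu/\beta^2)\rceil,\quad\ell=\lceil C_1w^2\log_2(2\nu)\rceil,\quad h=\ell+\nu-\lfloor\log_2R\rfloor.$$

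Then $\ell=O((\ln\ln N)^3)$ and $2^h\le2^{\ell+2}N/R$. It suffices to show that $k/m\le2^h/\beta$ whenever $\mathcal Z_{k,m}$ has positive measure. If $h>\nu$, this follows from $k/m\le N$. So assume that $h\le\nu$ and, for a contradiction, that $m2^h/k<\beta$.

*Step 1: choice of $G$.* There is a map $f:\{0,1\}^w\to\mathbb F_2^\nu$ for which the average of $(-1)^{z\cdot f}$ is at most $\beta$ for every $z\ne0$. Indeed, by Hoeffding's inequality, a random map fails with probability at most $2^\nu\exp(-2^w\beta^2/2)<1$.

Take sets as in (10). For a seed $\omega\in\{0,1\}^\ell$, define

$$v_i(\omega)=f(\omega|_{S_i}),\qquad W_i(\omega)=\operatorname{span}\{v_1(\omega),\dots,v_i(\omega)\},\qquad W_0=\{0\}.$$

For every seed with $\dim W_h(\omega)=h$ and every $z\in W_h(\omega)^\perp$, let $((-1)^{z\cdot j})_j$, restricted to the $N$ atoms, be a row of $G$. There are at most $2^{\ell+\nu-h}\le R$ such rows, and we fill the rest with zeros. Let $P,Q$ be the projectors that Lemma 1 provides for this $G$.

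*Step 2: a good seed.* Let $\omega$ be uniform. Fix $i$ and condition on the bits outside $S_i$. For $j<i$, the vector $v_j$ then takes at most $2^{|S_i\cap S_j|}$ values. By (10), all these values span a fixed subspace $W'$ with $|W'|\le2^h$, and $W_{i-1}\subset W'$. The vector $v_i$ is still the value of $f$ at a uniform input. By (9) and Lemma 2,

$$\mathbb E\,\|P[v_i+W_{i-1}]\|_1\le k\sqrt{\beta+m2^h/k}<\frac k{2\nu}.$$

The same bound holds without the conditioning, and also for $Q$. Since $h\le\nu$, some seed satisfies

$$\sum_{i=1}^h\Big(\|P[v_i+W_{i-1}]\|_1+\|Q[v_i+W_{i-1}]\|_1\Big)<k.\tag{11}$$

*Step 3: contradiction.* Fix this seed and put $W=W_h$. If $v_i\in W_{i-1}$ for some $i$, the corresponding term in (11) would be $\|P[W_{i-1}]\|_1=k$. Hence $\dim W=h$, and the cosets $v_i+W_{i-1}$ partition $W\setminus\{0\}$. By (6), $P[\{0\}]=Q[\{0\}]$. So (11) implies

$$\|P[W]-Q[W]\|_1<k.$$

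On the other hand, this seed was used in $G$, so $PD_zQ=0$ for all $z\in W^\perp$. Expanding both factors by (8) gives $P[W]\,Q[W]=0$. These two matrices are positive semidefinite with trace $k$ and have orthogonal ranges. Their distance in trace norm is therefore $2k$, a contradiction. □

## 5. DISCUSSION

### 5.1. Choice of the block overlap

For a basis, more overlap increases the attainable order at a fixed $M$ [1]. For a generic dictionary, overlap imposes a ceiling that no choice of $M$ removes.

Consider an overlapping design from [1, Theorem 2] with block advance $p$, and assume that $\Phi A$ has full row rank. Order $K$ requires at least $K$ blocks of length at least $K$, so $M>(p+1)(K-1)$. The structured matrix $\Phi A$ has $(p+1)N$ parameters, and each choice imposes $RM$ independent linear conditions on $G$. Covering almost all $G$ thus requires $RM\le(p+1)N$, which gives

$$K\le\lceil N/R\rceil.\tag{12}$$

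Every exact test, in contrast, can be realized with disjoint blocks, if linearly dependent entries are computed from the measured ones. In the range of (5), this asymptotically gives twice the bound (12). For $R$ of order $\ln N$, Corollary 1 gives an improvement by a factor of order $\ln N$.

### 5.2. A link to matrix spaces and codes

**Corollary 2.** Let $M\ge8$ and $N\ge2M$. For almost every $\Phi\in\mathbb C^{M\times N}$ with columns $\varphi_j$, every linear map $L$ from $\mathbb C^M$ to matrices of any size satisfies

$$\max_y\operatorname{rank}L(y)\le\exp\!\big(O((\ln\ln M)^3)\big)\max_j\operatorname{rank}L(\varphi_j).$$

*Proof:* Apply Theorem 4 to the first $2M$ columns. □

This extends the remark of [1] on unstructured matrices from block rearrangements to all linear maps whose rank is proportional to the sparsity. It also says that $2M$ fixed generic evaluations approximate the maximal rank of every linear matrix in $M$ variables within a factor $M^{o(1)}$. The scheme of [16] is much more accurate, but it chooses its evaluation points adaptively.

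Next, let a complex code of length $N$ and dimension $R$ have a $t$-error-correcting pair [3]. The pair gives matrices $U,V$ satisfying (2) with $m=1$, where $U$ has rank above $t$ and any $t$ rows of $V$ are independent. If $s$ is supported on $t$ independent rows of $U$, then $U^HD(s)V$ has rank $t$. For a generic code it follows that $t\le\Gamma^*$, so Theorems 3 and 4 also bound this decoding method.

### 5.3. Limitations

Our results concern exact ranks and generic dictionaries. Structured dictionaries, such as Vandermonde matrices, can do much better, and we make no claim about the conditioning of our designs. A bound on the gain does not exclude nonlinear estimators, thresholding of singular values, or tests that exploit small relative changes of a large rank.

By Corollary 1, the factor multiplying $N/R$ in Theorem 4 must be at least of order $\ln N$ for some $R$. Whether it can be reduced to a power of $\ln N$ remains open.

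## 6. NUMERICAL RESULTS

The table evaluates the proved bounds for $N=1000$. For comparison, the last column gives the order up to which sparse representations are unique.

| $n$ | $R$ | $K^*$ | Overlap bound (12) | $\lfloor n/2\rfloor$ |
|---|---|---|---|---|
| 997 | 3 | 484 to 496 | 334 | 498 |
| 750 | 250 | 6 or 7 | 4 | 375 |
| 500 | 500 | 3 | 2 | 250 |
| 256 | 744 | 2 | 2 | 128 |

The first row uses Theorem 1 with $\mathcal E_{30}$ shrunk to 484 elements, together with (7). The other rows use Theorem 2. The last row has the dimensions of the unstructured reference matrix in [1]. Almost every such matrix admits an exact linear rank test of order two, and none of order three.

## 7. CONCLUSIONS

For generic dictionaries without noise, the order reached by exact linear rank tests is $N/R$ up to a factor $N^{o(1)}$. Larger matrices and atoms of higher rank cannot improve the gain beyond this. Logarithmic redundancy still permits orders proportional to $N$, whereas a large generic dictionary that is twice overcomplete permits exact tests only up to order three. The basis assumption in [1] is therefore essential: to reach large orders in this way with a substantially redundant dictionary, the dictionary itself must have special structure.
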